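# THE EXACT EXPONENT OF APPROXIMATE RANK FOR DISJUNCTIONS AND MAJORITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ be the least number of real functions whose linear combinations approximate every disjunction on $n$ variables pointwise within $\epsilon$. Klivans and Sherstov (2010) showed that $\ln r=\Theta(\sqrt n)$ for $\epsilon=1/3$, which determines $r$ up to a polynomial. We determine $\ln r$ up to a factor $1+o(1)$: it is $\pi(\sqrt2-1)$ times the $\epsilon$-approximate degree of OR. For $\epsilon=1/3$ and large $n$, this gives $2^{2.138\sqrt n}\le r\le2^{2.152\sqrt n}$. For $2^{-o(n)}\le\epsilon\le o(1)$, it gives $\ln r\sim\pi(2-\sqrt2)\sqrt{n\ln(1/\epsilon)}$. The same constant governs every symmetric predicate that changes value only at weights $o(n)$. We also find the exact exponential growth rate for majority functions, at every constant error.

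**Keywords.** Agnostic learning, approximate rank, approximate degree, set disjointness.

**Subject classification.** 68Q32, 68Q17, 41A10.

## 1. Introduction

Regression over a fixed set of features is a basic method of agnostic learning (Kalai *et al.* 2008). It succeeds under every distribution if each concept is pointwise close to a linear combination of the features. Its cost is polynomial in the number of features, and the least number that suffices is the *approximate rank* of the concept class.

Klivans & Sherstov (2010), building on Razborov (2003), proved that disjunctions have approximate rank $2^{\Omega(\sqrt n)}$ at error $1/3$. An upper bound of $2^{O(\sqrt n)}$ follows from quantum protocols (Aaronson & Ambainis 2005; Buhrman & de Wolf 2001). For majority functions, Klivans and Sherstov obtained $2^{\Omega(n/\log n)}$, and the pattern matrix method gives $2^{\Omega(n)}$ (Sherstov 2011). These results leave a polynomial gap in the number of features. We close this gap for both classes.

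We first fix notation. Boolean functions take values $\pm1$, and inputs are identified with subsets of $[n]$. We write $\operatorname{rank}_\epsilon(\mathcal C)$ for the least dimension of a space of real functions that approximates every $f\in\mathcal C$ pointwise within $\epsilon$. A *predicate* is a map $D:\{0,\dots,n\}\to\{-1,1\}$, and $\deg_\epsilon(D)$ is the least degree of a real polynomial that approximates $D$ pointwise within $\epsilon$. The predicate $\mathrm{OR}_n$ equals $1$ at $0$ and $-1$ elsewhere. We write $a\sim b$ if $a/b\to1$ as $n\to\infty$. Throughout,
$$c=\sqrt2-1,\qquad \kappa=\pi c=1.3012\ldots$$

**Our results.** The main theorem concerns disjunctions.

THEOREM 1.1 (Disjunctions). *Let $\mathcal C=\{\bigvee_{i\in S}x_i:S\subseteq[n]\}$. Let $\epsilon=\epsilon(n)\in(0,1)$ satisfy $\ln(1/\epsilon)=o(n)$ and $(1-\epsilon)n/\ln^2n\to\infty$. Then*
$$\ln\operatorname{rank}_\epsilon(\mathcal C)\sim\pi(\sqrt2-1)\deg_\epsilon(\mathrm{OR}_n).$$
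*Moreover:*

(a) *For fixed $\epsilon$, the limit of $n^{-1/2}\log_2\operatorname{rank}_\epsilon(\mathcal C)$ exists. For $\epsilon=1/3$, it lies strictly between $2.138$ and $2.152$.*

(b) *If $\epsilon\to0$, then $\ln\operatorname{rank}_\epsilon(\mathcal C)\sim\pi(2-\sqrt2)\sqrt{n\ln(1/\epsilon)}$.*

(c) *If $\epsilon\to1$, then $\ln\operatorname{rank}_\epsilon(\mathcal C)\sim\pi(\sqrt2-1)\sqrt{(1-\epsilon)n}$.*

The constant is not special to OR. It also applies, for example, to the concepts "at least $\ell$ variables in $S$ are true."

THEOREM 1.2 (Symmetric predicates). *Let $D=D_n$ be a nonconstant predicate that is constant on $\{\ell,\dots,n\}$, where $\ell=o(n)$. Let $\mathcal C=\{x\mapsto D(|x\cap S|):S\subseteq[n]\}$. If $2^{-o(n)}\le\epsilon\le1-\Omega(1)$, then*
$$\ln\operatorname{rank}_\epsilon(\mathcal C)\sim\pi(\sqrt2-1)\deg_\epsilon(D).$$

For majority functions, the relation between degree and rank is nonlinear. For $0\le\beta\le1$, put
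$$\Gamma(\beta)=\int_0^\beta\!\!\int_0^1\frac{dw\,db}{\sqrt{(1+bw^2)(2-w^2+bw^2)}}.$$
This function is increasing and strictly concave, and we will see that $\Gamma(1)=\ln2$.

THEOREM 1.3 (Majority functions). *Let $\mathcal C=\{\mathrm{MAJ}_n(\pm x_1,\dots,\pm x_n)\}$ with $n$ odd, and fix $\epsilon\in(0,1)$. Then $\beta(\epsilon)=\lim\deg_\epsilon(\mathrm{MAJ}_n)/n$ exists, and*
$$\operatorname{rank}_\epsilon(\mathcal C)=\exp\{n\,\Gamma(\beta(\epsilon))+o(n)\}.$$
*For $\epsilon\le1/2$ one has $\beta(\epsilon)\ge\cos\pi\epsilon$, and hence $\operatorname{rank}_\epsilon(\mathcal C)\ge2^{n\cos\pi\epsilon-o(n)}$.*

For fixed $\epsilon$, the limits in Theorems 1.1 and 1.3 are given by extremal problems for entire functions that do not involve $n$. We do not solve those problems in closed form.

**Additional applications.** The acceptance matrix of a $q$-qubit protocol with prior entanglement has factorization norm $O(2^q)$ (Linial & Shraibman 2009). By Lemma 3.3 and Theorem 1.1(b), set disjointness with error $2^{-o(n)}\le\epsilon\le o(1)$ therefore requires $1.327\sqrt{n\ln(1/\epsilon)}$ qubits for large $n$. The proof of Theorem 1.3 also shows that the least Fourier $\ell_1$ norm of an $\epsilon$-approximant to majority is $\exp\{n\Gamma(\beta(\epsilon))/2+o(n)\}$.

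**Our techniques.** Like Razborov, we average a low-rank matrix to obtain a univariate polynomial. Its degree is too large by a constant factor, but the rank also bounds its size on a complex disc. A conformal map converts this bound into the correct degree. The same map, used in reverse, turns an approximating polynomial into a low-rank matrix. For majority, we find a tridiagonal matrix that anticommutes with the Fourier transform on symmetric functions, and we analyze approximation in its eigenbasis.

## 2. Preliminaries

### 2.1. Approximate degree

Let $E(D,d)$ be the least pointwise error in approximating $D$ by a polynomial of degree at most $d$. For a predicate, $E(D,d)\le1$.

THEOREM 2.1 (Paturi 1992; de Wolf 2008). *Let $\ell$ be least such that the predicate $D$ is constant on $\{\ell,\dots,n\}$, and suppose $1\le\ell\le n/2$. For $2^{-n/2}\le\epsilon\le1-\Omega(1)$,*
$$\deg_\epsilon(D)=\Theta\big(\sqrt{n\ell}+\sqrt{n\ln(1/\epsilon)}\big).$$

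Large constant errors are covered here by standard error reduction. The upper bound extends to all larger $\epsilon<1$ by monotonicity.

THEOREM 2.2 (Coppersmith & Rivlin 1992). *There is an absolute constant $b$ with the following property. If $\deg P\le d$, $N\ge bd$, and $|P|\le1$ on $\{0,\dots,N\}$, then $|P|\le be^{bd^2/N}$ on $[0,N]$.*

### 2.2. Entire functions

Let $\mathcal B_\omega$ be the space of entire functions of exponential type at most $\omega$ that are real and bounded on $\mathbb R$. By the Phragmén–Lindelöf principle, every $f\in\mathcal B_\omega$ satisfies
$$|f(z)|\le e^{\omega|\operatorname{Im}z|}\sup_{\mathbb R}|f|.\tag{1}$$
If $\deg P\le d$, then $\theta\mapsto P(n\sin^2(\theta/2))$ is a cosine polynomial of degree at most $d$ and lies in $\mathcal B_d$. Every such cosine polynomial arises in this way.

### 2.3. Matrix analysis

Let $\|A\|_\infty=\max|A_{xy}|$, and let $\operatorname{rank}_\epsilon(M)$ be the least rank of a real matrix $A$ with $\|A-M\|_\infty\le\epsilon$. The class in Theorem 1.2 has the same approximate rank as
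$$M_D=[D(|x\cap y|)]_{x,y\subseteq[n]}.$$

The *factorization norm* $\gamma_2(A)$ is the least $W$ such that $A_{xy}=\langle u_x,v_y\rangle$ for vectors of length at most $\sqrt W$. It is a norm, it is submultiplicative under entrywise products, and it is at most the largest Euclidean length of a row.

### 2.4. The Johnson scheme

We use the following standard facts (Delsarte 1973; Koekoek *et al.* 2010, §9.5). Fix $m\le n/3$. For $0\le t\le m$, let $J_t$ be the stochastic matrix on $\binom{[n]}m$ that moves from $x$ to a uniformly random $y$ with $|x\cap y|=t$. Then
$$J_t=\sum_{k=0}^mQ_k(t)\Pi_k,$$
where the $\Pi_k$ are mutually orthogonal projections. The range of $\Pi_k$ contains $y\mapsto\prod_{i=1}^k(y_{a_i}-y_{b_i})$ for any $2k$ distinct indices $a_i,b_i$, with $y$ viewed as a $0/1$ vector. The Hahn polynomial $Q_k$ has degree $k$. It is given by $Q_0=1$ and
$$(t-m)Q_k=a_k^+Q_{k+1}-(a_k^++a_k^-)Q_k+a_k^-Q_{k-1},\tag{2}$$
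$$a_k^+=\frac{(n+1-k)(n-m-k)(m-k)}{(n+1-2k)(n-2k)},\qquad a_k^-=\frac{k(n-m+1-k)(m+1-k)}{(n+2-2k)(n+1-2k)}.$$

We need a variant of Razborov's decay estimate that remains useful when $t$ is close to $m$.

LEMMA 2.3. *For integers $0\le t,k\le m$,*
$$|Q_k(t)|\le(n+1)^2e^{-k(m-t)/n}.$$

PROOF. Fix $x$ and distinct indices $a_i\in x$, $b_i\notin x$. Put $j=m-t$. A step of $J_t$ deletes a random $j$-subset $I$ of $x$ and inserts a random $j$-subset $I'$ of its complement. Since $Q_k(t)=\mathbf E\prod_i(y_{a_i}-y_{b_i})$,
$$|Q_k(t)|\le\mathbf P[\,a_i\in I\Leftrightarrow b_i\in I'\text{ for all }i\,].$$
Suppose instead that elements enter $I$ and $I'$ independently, with probabilities $p=j/m$ and $q=j/(n-m)\le1/2$. The event then has probability $(pq+(1-p)(1-q))^k\le(1-q)^k$. Both sizes have mode $j$, so conditioning on $|I|=|I'|=j$ costs a factor of at most $(n+1)^2$. □

## 3. Approximate rank and approximate degree: general tools

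### 3.1. Improving the quality of the approximation

Passing between rank and degree will add a tiny amount to the error. The next lemma removes it. We write $D_0=D-D(n)$, which takes values in $\{0,\pm2\}$. Replacing $D$ by $D_0$ preserves $E(D,d)$ and changes the approximate rank by at most one.

LEMMA 3.1. *Let the predicate $D$ be constant on $\{\ell,\dots,n\}$, where $1\le\ell\le n$. Put $\lambda=2^{-\ell-1}/\binom n\ell$. Then for all $d\ge0$,*
$$E(D,d+\ell)\le(1-\lambda)E(D,d).$$

PROOF. Let $P$ be a best approximant to $D_0$ of degree at most $d$. For $t<\ell$, put $v_t=1$ if $D_0(t)=0$, and $v_t=(P(t)-D_0(t))/P(t)$ otherwise. In the second case $|P(t)|\ge1$, so always $|v_t|\le1$.

Let $I$ be the polynomial of degree less than $\ell$ that interpolates these values. For integers $t\ge\ell$, Lagrange's formula gives
$$|I(t)|\le\binom t\ell\sum_{j<\ell}\frac{\ell!}{j!\,(\ell-1-j)!\,(t-j)}\le(2^\ell-1)\binom t\ell.$$
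Thus $S(t)=I(t)+2^\ell\binom t\ell$ lies in $[1,1/\lambda]$ for $t=\ell,\dots,n$. Put $P^*=(1-\lambda S)P$. For $t<\ell$ we have $P^*-D_0=(1-\lambda)(P-D_0)$. For $t\ge\ell$ we have $D_0=0$ and $|P^*|\le(1-\lambda)|P|$. □

### 3.2. Estimating the approximate rank

For lower bounds we use the trace norm argument of Razborov (2003) and Klivans & Sherstov (2010), in the following form.

LEMMA 3.2. *Let $A$ be a real matrix of order $N$, and let $J_t=\sum_kq_k(t)\Pi_k$ for mutually orthogonal projections $\Pi_k$. Then $\langle A,J_t\rangle/N=\sum_kc_kq_k(t)$, where*
$$\sum_k|c_k|\le\|A\|_\infty\sqrt{\operatorname{rank}A}.$$

PROOF. Take $c_k=\langle A,\Pi_k\rangle/N$. Every sum $\sum\pm\Pi_k$ has operator norm at most one, so $N\sum|c_k|$ is at most the trace norm of $A$. By Cauchy–Schwarz, the trace norm is at most $\|A\|_F\sqrt{\operatorname{rank}A}\le N\|A\|_\infty\sqrt{\operatorname{rank}A}$. □

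For upper bounds we use a known consequence of random projection.

LEMMA 3.3 (see Lee & Shraibman 2009). *If $A$ has at most $2^n$ rows and columns, $\gamma_2(A)\le W$, and $0<\delta\le W$, then $\operatorname{rank}_\delta(A)=O(nW^2/\delta^2)$.*

### 3.3. A change of variable

The next lemma is a local converse to (1): a growth bound near an interval yields a cosine approximation on that interval.

LEMMA 3.4. *For $\eta,h\in(0,1]$ there are $\gamma,\Lambda_0>0$ with the following property. Let $\Lambda\ge\Lambda_0$, $U\ge0$, and $T\ge\max\{1,U+h\}$. Let $f$ be even, real on the real axis, and holomorphic with*
$$|f(u)|\le Be^{\Lambda|\operatorname{Im}u|}\qquad(|\operatorname{Re}u|<U+2h,\ |\operatorname{Im}u|<h).$$
*Then there are a function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-U,U]$ and to $0$ outside $[-U-h,U+h]$, and a real sum*
$$S(u)=\sum_{0\le k\le(1+\eta)\Lambda T/\pi}s_k\cos(\pi ku/T),\qquad|s_k|\le2B,$$
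*such that $|S-\chi f|\le TBe^{-\gamma\Lambda}$ on $[-T,T]$.*

PROOF. Let $N=\lfloor\eta h\Lambda/8\rfloor$, which we may assume is at least $2$. We use a standard cutoff (Hörmander 1983, §1.4). Convolve the indicator of $[-U-h/2,U+h/2]$ with $N+1$ uniform densities, each on a centered interval of length $h/(N+1)$. The result $\chi$ is even and $C^N$, and for $j\le N$,
$$|\chi^{(j)}|\le(2(N+1)/h)^j\le(\eta\Lambda/2)^j.$$

Cauchy's estimate on circles of radius $j/\Lambda<h$ gives
$$|f^{(j)}|\le j!\,Be^j(\Lambda/j)^j\le3NB\Lambda^j\qquad(1\le j\le N)$$
on the support of $\chi$. By the Leibniz rule, $|(\chi f)^{(N)}|\le3NB((1+\eta/2)\Lambda)^N$.

Let $s_k$ be the cosine coefficients of $\chi f$ on $[-T,T]$, so that $|s_k|\le2B$. Put $k_0=(1+\eta)\Lambda T/\pi$ and $q=(1+\eta/2)/(1+\eta)<1$. Integrating by parts $N$ times gives $|s_k|\le6NBq^N(k_0/k)^N$. Hence
$$\sum_{k>k_0}|s_k|\le6NBq^N(k_0+1).$$
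This is at most $TBe^{-\gamma\Lambda}$ for suitable $\gamma$ and $\Lambda_0$. □

We now introduce the change of variable. The function $\tanh$ maps the strip $\Sigma=\{|\operatorname{Im}u|<\pi/4\}$ conformally onto the unit disc. Given $0<r<1$ and $0<\sigma\le1/(1+r)$, define
$$z(u)=\frac{\tanh^2u-r}{1-r\tanh^2u},\qquad\theta(u)=2\arcsin\frac{\sqrt{\sigma(1-r^2)}\,\tanh u}{\sqrt{1-r\tanh^2u}}.\tag{3}$$

The map $z$ is $\tanh^2$ followed by an automorphism of the disc. It therefore sends $\Sigma$ onto the disc and $\mathbb R$ onto $[-r,1)$. For the same reason, every even holomorphic function on $\Sigma$ has the form $\Phi\circ z$ with $\Phi$ holomorphic on the disc.

The argument of the arcsine has modulus less than one. Thus $\theta$ is holomorphic on $\Sigma$, real on $\mathbb R$, and bounded by $\pi$. Direct substitution gives
$$\sin^2(\theta(u)/2)=\sigma(z(u)+r),\qquad\theta(0)=0,\qquad\theta'(0)=2\sqrt{\sigma(1-r^2)}.\tag{4}$$

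The factor $\pi$ in $\kappa$ comes from the width of $\Sigma$. The factor $c=\sqrt2-1$ comes from the next inequality.

LEMMA 3.5. *If $\sigma\le r/(1+r)^2$, then $|\theta'|\le2c$ on $\mathbb R$.*

PROOF. Differentiation gives $(z')^2=4(1-z)^2(z+r)(1+rz)/(1+r)^2$. Put $s=-z(u)\in(-1,r]$. By (4),
$$\Big(\frac{\theta'}2\Big)^2=\frac{\sigma(1+s)^2(1-rs)}{(1+r)^2(1-\sigma(r-s))}\le\varphi(r,s):=\frac{r(1+s)^2(1-rs)}{(1+r)^2(1+2r+rs)}.$$
We have
$$\partial_s\ln\varphi=\frac2{1+s}-\frac r{1-rs}-\frac r{1+2r+rs},$$
$$\partial_r\ln\varphi=\frac1{r(1+2r+rs)}-\frac2{1+r}-\frac s{1-rs}.$$
The first expression is at least $2-1-\frac12$ when $s\le0$, and at least $\frac43-\frac23-\frac13$ when $r\le\frac12$. The second is negative when $s\ge0$ and $r\ge\frac12$.

So $\varphi$ does not decrease under the following moves. Raise $s$ to $0$ if it is negative. Lower $r$ to $\max\{s,\frac12\}$ if $r>\frac12$. Then raise $s$ to $r$. Finally,
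$$\varphi(r,r)=\frac{r(1-r)}{1+r}=c^2-\frac{(r-c)^2}{1+r}\le c^2.\qquad\square$$

## 4. Approximate rank of specific concept classes

### 4.1. Disjunctions and symmetric predicates

In this subsection, $D=D_n$ is a predicate that is constant on $\{\ell,\dots,n\}$, where $1\le\ell\le n$. In the first two lemmas, $d=d(n)$ is an integer, $\delta=\delta(n)\in(0,1)$, and
$$\ell\ln(en/\ell)+\ln(1/\delta)=o(d),\qquad d=o(n).\tag{5}$$
In particular, factors polynomial in $n$ and $1/\delta$ are $e^{o(d)}$.

LEMMA 4.1 (From rank to degree). *If $0<\epsilon<1$ and $\ln\operatorname{rank}_\epsilon(M_D)\le\kappa d$, then $\deg_{\epsilon+\delta}(D)\le(1+o(1))d$.*

PROOF. Fix $\eta\in(0,1/2)$ and let $n$ be large. Put $m=\lfloor(1-1/\sqrt2)n\rfloor$. Take a matrix of rank at most $e^{\kappa d}+1$ within $\epsilon$ of $M_{D_0}$, and restrict it to sets of size $m$. By Lemma 3.2, there is a polynomial $F=\sum_{k=0}^mc_kQ_k$ with
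$$|F(t)-D_0(t)|\le\epsilon\quad(t=0,\dots,m),\qquad\sum_k|c_k|\le W:=5e^{\kappa d/2}.$$
Let $G$ be the part of this sum with $k\le4d/\eta$. We use (3) with $r=c$ and $\sigma=(1-\eta)c/2$, and put
$$t_1=n\sigma(1+c)=(1-\eta)(1-1/\sqrt2)n.$$

*Step 1: a bound on an interval.* For integers $0\le t\le\lceil t_1\rceil$ we have $m-t\ge\eta n/4$. Since $\kappa<2$, Lemma 2.3 gives $|F(t)-G(t)|\le W(n+1)^2e^{-d}\le\delta/2$. Therefore
$$|G(t)-D_0(t)|\le\epsilon+\delta/2\qquad(t=0,\dots,\lceil t_1\rceil).\tag{6}$$
By Theorem 2.2, $|G|\le B$ on $[0,t_1]$, where $1\le B=e^{O(1+d^2/n)}=e^{o(d)}$.

*Step 2: a bound on a disc.* Let $t=n\sigma(z+c)$ for a complex $z$ with $|z|\le1$. Put $V=m(n-m)/n\sim cn/2$ and $\rho=1+(t-m)/V$. Then $\rho=(1-\eta)z-\eta c+o(1)$, so $|\rho|\le1-\eta/2$.

Uniformly for $k\le4d/\eta$, we have $a_k^+\sim V$ and $a_k^-=o(V)$. Thus (2) reads
$$Q_{k+1}(t)=(\rho+o(1))Q_k(t)+o(1)Q_{k-1}(t).$$
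By induction, $|Q_k(t)|\le1$ for these $k$. Hence $|G(t)|\le W$.

*Step 3: reducing the degree.* The function $g(u)=G(n\sigma(z(u)+c))$ is bounded by $B$ on $\mathbb R$ and by $W$ on $\Sigma$. By the three-lines theorem,
$$|g(u)|\le BW^{4|\operatorname{Im}u|/\pi}\le5Be^{2cd|\operatorname{Im}u|}.$$

Since $1-c^2=2c$, we have $\theta'(0)=2c\sqrt{1-\eta}$. So there is $h=h(\eta)\in(0,1]$ such that the local inverse $u(\theta)$ is defined on the rectangle $|\operatorname{Re}\theta|<3h$, $|\operatorname{Im}\theta|<h$, and satisfies $|u'|\le1/(2c(1-\eta))$ there. It is real for real $\theta$. By (4), on this rectangle,
$$|G(n\sin^2(\theta/2))|=|g(u(\theta))|\le5Be^{\Lambda|\operatorname{Im}\theta|},\qquad\Lambda=\frac d{1-\eta}.$$

Apply Lemma 3.4 with $U=h$ and $T=\pi$. We obtain a polynomial $P$ of degree at most $(1+\eta)\Lambda$ with
$$|P(t)-\chi(\theta_t)G(t)|\le5\pi Be^{-\gamma\Lambda}\le\delta/2\qquad(0\le t\le n),$$
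where $\theta_t=2\arcsin\sqrt{t/n}$.

Since $\ell=o(n)$, we have $\chi(\theta_t)D_0(t)=D_0(t)$ for every integer $t$. If $\chi(\theta_t)\ne0$, then $\theta_t\le2h$, so $t=n\sigma(z(u(\theta_t))+c)<t_1$ and (6) applies. In all cases,
$$|P(t)-D_0(t)|\le\delta/2+\chi(\theta_t)|G(t)-D_0(t)|\le\epsilon+\delta.$$
As $\eta$ was arbitrary, the lemma follows. □

LEMMA 4.2 (From degree to rank). *We have $\ln\operatorname{rank}_{E(D,d)+\delta}(M_D)\le(\kappa+o(1))d$.*

PROOF. Fix $\eta\in(0,1)$. Split $M_{D_0}$ into $(n+1)^2$ blocks according to the sizes $|x|=an$ and $|y|=bn$. We show that each block is within $E(D,d)+\delta/2$ of a matrix with
$$\gamma_2\le\exp\{(1+\eta)^2\kappa d/2+o(d)\},\tag{7}$$
uniformly over the blocks. The lemma follows by applying Lemma 3.3 to each block with error $\delta/2$ and adding the ranks.

If $a=0$ or $b=0$, the block is constant. Suppose $a+b\ge1$. A nonzero entry then has $|[n]\setminus(x\cup y)|\le|x\cap y|<\ell$. Given $x$, these two small sets determine $y$. So each row has at most $(en/\ell)^{2\ell}$ nonzero entries, and the block has $\gamma_2\le2(en/\ell)^\ell=e^{o(d)}$.

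Now let $a,b>0$ and $a+b<1$. Define unit vectors and parameters
$$e_x=\frac{\mathbf 1_x-a\mathbf 1}{\sqrt{a(1-a)n}},\qquad e_y=\frac{\mathbf 1_y-b\mathbf 1}{\sqrt{b(1-b)n}},$$
$$\sigma=\sqrt{ab(1-a)(1-b)},\qquad r=\frac{ab}\sigma.$$
Then
$$|x\cap y|=n\sigma(\langle e_x,e_y\rangle+r).\tag{8}$$
Lemma 3.5 applies, because $\sigma(1+r)^2/r=(\sqrt{ab}+\sqrt{(1-a)(1-b)})^2\le1$.

We have $1-r^2\ge1-a-b\ge1/n$. If $x\ne y$, then in some coordinate $e_x$ and $e_y$ have opposite signs and magnitudes at least $1/n$. Hence, for $x\ne y$,
$$-1+\frac1{2n}\le-r\le\langle e_x,e_y\rangle\le1-\frac1{n^2}.\tag{9}$$
Each such inner product equals $z(u)$ for a real $u$ with $\cosh^2u=\frac{1+rz}{(1-r)(1-z)}\le4n^3$. In particular, $|u|\le n$ for large $n$.

Let $P$ be a best approximant to $D_0$ of degree at most $d$. By Theorem 2.2, $|P|\le B=e^{o(d)}$ on $[0,n]$. Put
$$f(u)=P(n\sigma(z(u)+r))=P(n\sin^2(\theta(u)/2)).$$
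Since $|\theta|\le\pi$ on $\Sigma$, Cauchy's estimate bounds $\theta''$ by an absolute constant on $|\operatorname{Im}u|\le\pi/8$. By Lemma 3.5, there is $h\le\pi/8$, depending only on $\eta$, such that $|\theta'|\le2c(1+\eta)$ on $|\operatorname{Im}u|<h$. On this strip, (1) gives
$$|f(u)|\le Be^{\Lambda|\operatorname{Im}u|},\qquad\Lambda=2c(1+\eta)d.$$

Lemma 3.4, with $U=n$ and $T=n+1$, gives a cosine sum $S$ with $|S-f|\le\delta/4$ on $[-n,n]$. It has $O(n^2)$ terms, each of frequency at most $(1+\eta)\Lambda$. On $\Sigma$ it is therefore bounded by
$$W=O(n^2)\,Be^{(1+\eta)\Lambda\pi/4}=\exp\{(1+\eta)^2\kappa d/2+o(d)\}.$$

Write $S=\Phi\circ z$ with $\Phi(z)=\sum_k\phi_kz^k$. The coefficients are real and satisfy $|\phi_k|\le W$. Define
$$A_{xy}=\sum_{k<n^4}\phi_k\langle e_x,e_y\rangle^k.$$
Then $\gamma_2(A)\le n^4W$. For $x\ne y$, (9) bounds the omitted tail by $Wn^2e^{-n^2}\le\delta/4$. So (8) gives $|A_{xy}-P(|x\cap y|)|\le\delta/2$.

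If $a=b$, overwrite the diagonal with its correct values. This adds a diagonal matrix with $\gamma_2\le n^4W+2$, and (7) follows. □

THEOREM 4.3. *Let $\epsilon=\epsilon(n)\in(0,1)$. If $\ell\ln(en/\ell)+\ln(1/\epsilon)=o(\deg_\epsilon(D))$, then*
$$\ln\operatorname{rank}_\epsilon(M_D)\sim\kappa\deg_\epsilon(D).$$

PROOF. Put $d=\deg_\epsilon(D)\le n$. The hypothesis gives $\ell+\ln(1/\epsilon)=o(n)$, so $d=o(n)$ by Theorem 2.1. Let $\delta=\lambda\epsilon$, with $\lambda$ as in Lemma 3.1. Then (5) holds.

By Lemma 3.1, $E(D,d+\ell)\le\epsilon-\delta$. Lemma 4.2, applied with degree $d+\ell\sim d$, gives the upper bound.

Lemma 3.1 also gives $d\le\deg_{\epsilon+\delta}(D)+\ell$. Suppose that $\ln\operatorname{rank}_\epsilon(M_D)\le(1-\eta)\kappa d$ for a fixed $\eta\in(0,1)$ and infinitely many $n$. Lemma 4.1, applied with $\lceil(1-\eta)d\rceil$, then yields $d\le(1-\eta+o(1))d$, a contradiction. □

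It remains to evaluate the degree of OR. Let $\alpha(\epsilon)$ be the infimum of those $\alpha>0$ for which some even $f\in\mathcal B_{2\alpha}$ satisfies
$$f(0)\ge2/\epsilon-1,\qquad|f(\sqrt j)|\le1\quad(j=1,2,\dots).$$
The following estimates use classical methods and are proved in Appendix A.

PROPOSITION 4.4. *Let $d=\deg_\epsilon(\mathrm{OR}_n)$.*

(a) *For fixed $\epsilon$, we have $d/\sqrt n\to\alpha(\epsilon)$. Also, $1.139\le\alpha(1/3)\le\ln(\sqrt2+\sqrt3)=1.14621\ldots$*

(b) *If $\epsilon\to0$ and $\ln(1/\epsilon)=o(n)$, then $d\sim\sqrt{2n\ln(1/\epsilon)}$.*

(c) *If $\epsilon\to1$ and $(1-\epsilon)n\to\infty$, then $d\sim\sqrt{(1-\epsilon)n}$.*

PROOF (of Theorems 1.1 and 1.2). For Theorem 1.2, take $\ell$ minimal. Theorem 2.1 then verifies the hypothesis of Theorem 4.3.

For Theorem 1.1, take $\ell=1$. By passing to subsequences, we may assume that $\epsilon$ converges. If its limit is less than one, Theorem 1.2 applies. Otherwise, Proposition 4.4(c) verifies the hypothesis of Theorem 4.3. Parts (a)–(c) now follow from Proposition 4.4 and $\kappa/\ln2=1.87736\ldots$ □

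### 4.2. Majority functions

Let $n$ be odd and put $\mathrm{maj}(t)=\operatorname{sgn}(t-n/2)$. Up to sign, the matrix of the class is $M=[\mathrm{maj}(|x\oplus y|)]_{x,y}$. We index vectors by $0,\dots,n$.

Let $K_{t,k}=\mathbf E(-1)^{|x\cap S|}$, where $x$ and $S$ are random sets of sizes $t$ and $k$. The matrix $K$ is symmetric. The function $x\mapsto(Kv)_{|x|}$ has Fourier coefficient $v_k/\binom nk$ at each set of size $k$. By Parseval's identity,
$$2^{-n}\sum_t\binom nt|(Kv)_t|^2=\sum_k|v_k|^2\Big/\binom nk.\tag{10}$$
In particular, $K$ is invertible.

Put $b_t=2t(n+1-t)/(n+1)^2$, so that $b_0=b_{n+1}=0$. Define
$$(Hv)_t=b_{t+1}v_{t+1}-b_tv_{t-1},$$
$$(Lv)_t=\tfrac12b_{t+1}(v_t-v_{t+1})+\tfrac12b_t(v_t-v_{t-1}).$$
The matrix $H$ is skew-symmetric, $L$ is symmetric, and both have norm at most one.

Comparing leading coefficients shows that $L$ acts triangularly on $1,t,\dots,t^n$, with eigenvalue $k(k+1)/(n+1)^2$ in degree $k$. Thus $L$ measures degree. The next lemma shows that $H$ measures the size of the Fourier coefficients.

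LEMMA 4.5. *If $Hv=i\mu v$, then $K^2v=e^{-n\Gamma(|\mu|)+o(n)}v$, uniformly over the eigenvalues $i\mu$. Also, $\Gamma(1)=\ln2$.*

PROOF. *Step 1: anticommutation.* Put $R=1+X+Y-XY$. Then $\sum_{t,k}\binom nt\binom nkK_{t,k}X^tY^k=R^n$. We have
$$\binom nt(t+1)(n-t)=\binom n{t+1}(t+1)^2,\qquad\binom nt\,t(n+1-t)=\binom n{t-1}(n+1-t)^2.$$
So the corresponding generating function of $\frac12(n+1)^2HK$ is
$$\big(\partial_XX\partial_X-X(n-X\partial_X)^2\big)R^n=n(1-X-Y-XY)R^{n-1}-4n(n-1)XYR^{n-2}.$$
This is symmetric in $X$ and $Y$. Hence $HK=(HK)^{\mathsf T}=-KH$.

The eigenvalues of $H$ are simple, since an eigenvector is determined by its first entry. After scaling, $v_k=i^kp_k$ with $p_k$ real, $p_0=1$, and
$$b_{k+1}p_{k+1}+b_kp_{k-1}=\mu p_k.\tag{11}$$
Simplicity and $b_{n+1-k}=b_k$ give $|p_{n-k}|=|p_k|$. Anticommutation gives $Kv=s\bar v$ for a scalar $s$, so $K^2v=|s|^2v$. By (10),
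$$|s|^{-2}=\frac{2^{-n}\sum_k\binom nkp_k^2}{\sum_kp_k^2/\binom nk}.\tag{12}$$

*Step 2: growth of the eigenvector.* By conjugation and compactness, it suffices to treat sequences with $\mu\ge0$ and $\mu\to\beta\in[0,1]$. Define $x_0,x_1\in[0,\frac12]$ by $4x_0(1-x_0)=\beta^2$ and $4x_1(1-x_1)=\beta$. Put
$$g(x)=\int_0^{\min\{x,x_1\}}\operatorname{arcosh}\frac\beta{4y(1-y)}\,dy.$$
We claim that $w_k=(p_k,p_{k-1})$ satisfies
$$\ln\|w_k\|=ng(k/n)+o(n)\qquad\text{uniformly for }1\le k\le(n+1)/2.\tag{13}$$

We have $1\le\|w_1\|=O(n)$. The matrix that takes $w_k$ to $w_{k+1}$ in (11) has norm $O(n/k)$, and so does its inverse. Fix a small $\eta>0$. The steps with $k\le\eta n$ or $|k-x_1n|\le\eta n$ change $\ln\|w_k\|$ by $O(\eta\ln(1/\eta))n$ in total. The same is true of $ng(k/n)$. Two ranges remain.

For $k\le(x_1-\eta)n$ we have $\mu\ge b_k+b_{k+1}$. By induction, $p_k$ is positive and nondecreasing there. Put $r_k=p_k/p_{k-1}\ge1$ and $\lambda_k=e^{g'(k/n)}$. For $\eta n\le k\le(x_1-\eta)n$, the ratios $r_k$ are bounded, and (11) gives $r_{k+1}=\lambda_k+\lambda_k^{-1}-r_k^{-1}+o(1)$. Therefore
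$$|r_{k+1}-\lambda_{k+1}|\le|r_k-\lambda_k|/\lambda_k+o(1).$$
Here $\lambda_k$ exceeds one by a constant. So $\sum|\ln r_k-g'(k/n)|=o(n)$ over this range.

For $(x_1+\eta)n\le k\le n/2$, split the steps into runs of a fixed length $N$. The product of the matrices in a run is within $o(1)$ of
$$\begin{pmatrix}2\cos\phi&-1\\1&0\end{pmatrix}^N$$
for some real $\phi$. This matrix and its inverse have norm $O(N)$. The total change in $\ln\|w_k\|$ is thus $O(n\ln N/N)$. Letting $N\to\infty$ and $\eta\to0$ proves (13).

*Step 3: evaluation.* Let $\mathsf h$ be the binary entropy in natural units. Adjacent binomial coefficients differ by a factor of at most $n$, so (12) and (13) give
$$\frac1n\ln|s|^{-2}\to2g(\tfrac12)-\max_{0\le x\le1/2}\{2g(x)-\mathsf h(x)\}.$$
Since $\cosh(\mathsf h'(x)/2)=1/\sqrt{4x(1-x)}$, we have $2g'(x)>\mathsf h'(x)$ exactly when $x<x_0$. The limit therefore equals
$$\mathsf h(x_0)+2\int_{x_0}^{x_1}\operatorname{arcosh}\frac\beta{4y(1-y)}\,dy.$$

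This is continuous in $\beta$, and equals $0$ at $\beta=0$ and $\ln2$ at $\beta=1$. When it is differentiated for $0<\beta<1$, the endpoint terms cancel or vanish, leaving
$$2\int_{x_0}^{x_1}\frac{dy}{\sqrt{\beta^2-16y^2(1-y)^2}}.$$
The substitution $4y(1-y)=\beta(1-(1-\beta)w^2)$ turns this into $\Gamma'(\beta)$. So the limit is $\Gamma(\beta)$. □

Let $\mathbb H=\mathbb Z+\frac12$. Let $\omega(\epsilon)$ be the infimum of those $\omega\in(0,\pi)$ for which some $f\in\mathcal B_\omega$ satisfies $|f-\operatorname{sgn}|\le\epsilon$ on $\mathbb H$. If there is no such $\omega$, put $\omega(\epsilon)=\pi$. Define
$$\beta^*=\sin(\omega(\epsilon)/2).$$

For $A_n\in\{L,-H^2\}$, let $V_\beta(A_n)\subseteq\mathbb R^{n+1}$ be the span of the eigenvectors with eigenvalue at most $\beta^2$. Near $t=n/2$, both matrices resemble second differences. As a result, they have the same threshold for approximating majority.

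LEMMA 4.6. *Fix $\beta\in(0,1)$, and let $A_n=L$ or $A_n=-H^2$. Let $e_n$ be the $\ell_\infty$ distance from $\mathrm{maj}$ to $V_\beta(A_n)$. If $\beta>\beta^*$, then $\limsup e_n<\epsilon$. If $\beta<\beta^*$, then $\liminf e_n>\epsilon$.*

The proof is in Appendix B.

PROOF (of Theorem 1.3). The space $V_\beta(L)$ consists of the polynomials of degree at most $\beta n+O(1)$. By Lemma 4.6, $\deg_\epsilon(\mathrm{MAJ}_n)/n\to\beta^*$. Thus $\beta(\epsilon)=\beta^*$.

For the rank, we expand $\|K^{-1}F\|_2^2=\langle F,K^{-2}F\rangle$ in an orthonormal eigenbasis of $H$.

Let $\beta^*<\beta<1$. By Lemma 4.6, some $F\in V_\beta(-H^2)$ approximates $\mathrm{maj}$ within $\epsilon-\Omega(1)$. Its Fourier expansion and Lemma 4.5 give
$$\gamma_2\big([F(|x\oplus y|)]\big)^2\le\|K^{-1}F\|_1^2\le e^{n\Gamma(\beta)+o(n)}.$$
Lemma 3.3 yields $\operatorname{rank}_\epsilon(M)\le e^{n\Gamma(\beta)+o(n)}$.

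Let $0<\beta<\beta^*$. The stochastic matrix that moves to a random point at Hamming distance $t$ has eigenvalue $K_{t,k}$ on the characters of order $k$. By Lemma 3.2, there is $F$ with
$$\|F-\mathrm{maj}\|_\infty\le\epsilon,\qquad\|K^{-1}F\|_1^2\le4\operatorname{rank}_\epsilon(M).$$
By Lemma 4.6, $F$ is at Euclidean distance $\Omega(1)$ from $V_\beta(-H^2)$. Lemma 4.5 then gives $\|K^{-1}F\|_2^2\ge e^{n\Gamma(\beta)-o(n)}$.

Letting $\beta\to\beta^*$ proves the formula for the rank. If $\beta^*\in\{0,1\}$, the missing side follows from $1\le\operatorname{rank}_\epsilon(M)\le2^n$.

For the explicit bound, let $f\in\mathcal B_\omega$ approximate $\operatorname{sgn}$ within $\epsilon$ on $\mathbb H$, where $0<\omega<\pi$. Put $\delta=\pi-\omega$ and
$$q(x)=\Big(\frac{\sin(\delta x/2)}{\delta x/2}\Big)^2=\mathbf E\cos(\xi x),$$
where $\xi$ has the triangular density on $[-\delta,\delta]$. Poisson summation gives $\sum_{\mathbb H}q(j)=2\pi/\delta$ and $\sum_{\mathbb H}\sin(\pi j)q(j)f(j)=0$. By Abel summation,
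$$\sum_{j\in\mathbb H}\sin(\pi j)q(j)\operatorname{sgn}j=2\sum_{k\ge0}(-1)^kq(k+\tfrac12)=\mathbf E\sec(\xi/2)\ge1.$$
Hence $1\le2\pi\epsilon/\delta$, that is, $\omega\ge\pi-2\pi\epsilon$. So $\beta^*\ge\cos\pi\epsilon$. Finally, $\Gamma(\beta)\ge\beta\ln2$ by concavity. □

## 5. Related work

**Approximate rank and communication.** Razborov (2003) introduced the averaging and truncation with which Lemma 4.1 begins. The pattern matrix method (Sherstov 2011) derives rank lower bounds from approximate degree in much greater generality, with a constant-factor loss in the exponent for the matrices considered here. Upper bounds have come from quantum protocols (Aaronson & Ambainis 2005; Suruga 2023). Ada *et al.* (2017) estimated the logarithm of the approximate spectral norm of symmetric functions up to a logarithmic factor. To our knowledge, matching leading constants were not known for any class in Theorems 1.1–1.3.

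**Approximation theory.** Borwein *et al.* (1999) used complex analysis to study polynomials with bounded coefficients on an interval. Tradeoffs between degree and coefficient size for symmetric functions appear in Bogdanov *et al.* (2019). Erdélyi (2016) determined the order of magnitude in the extremal problem behind Proposition 4.4. Passing from polynomials to entire functions is a method of Bernstein, applied to the sign function by Eremenko & Yuditskii (2007).

**Commuting operators.** The idea of studying a Fourier-type operator through a commuting second-order operator is due to Slepian & Pollak (1961). The estimate (13) is an elementary instance of the asymptotics of slowly varying recurrences; see Kuijlaars & Van Assche (1999).

## 6. Conclusions and open problems

We have expressed the exponent of the approximate rank, for disjunctions and for majority functions, as an explicit function of the approximate degree. Three cases remain open. Our proof does not cover errors $2^{-\Theta(n)}$, where the factor $\delta^{-2}$ in Lemma 3.3 affects the exponent. It does not cover predicates of $|x\cap y|$ that change value at weight $\Theta(n)$. Finally, we have not sharpened the bound of Klivans and Sherstov for decision lists, which lack the symmetry used here.

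## A. The approximate degree of OR

We prove Proposition 4.4. For $d<n$, let $R(d)$ be the largest value of $P(0)$ over polynomials of degree at most $d$ with $|P|\le1$ on $\{1,\dots,n\}$. Shifting and scaling show that $\deg_\epsilon(\mathrm{OR}_n)\le d$ if and only if $R(d)\ge2/\epsilon-1$.

**The limit in (a).** Let $d=\deg_\epsilon(\mathrm{OR}_n)=O(\sqrt n)$, and take $P$ as above with $P(0)=2/\epsilon-1$. By Theorem 2.2 and (1), the functions $P(n\sin^2(z/\sqrt n))$ are $O(e^{2d|\operatorname{Im}z|/\sqrt n})$. They are bounded by one at the points $\sqrt n\arcsin\sqrt{j/n}$, which tend to $\sqrt j$. Montel's theorem gives $\alpha(\epsilon)\le\liminf d/\sqrt n$.

Conversely, let $f\in\mathcal B_{2\alpha}$ be as in the definition of $\alpha(\epsilon)$. For $\eta>0$, put $g(z)=f(z)(\sin(\eta z)/(\eta z))^2$. Then $g(0)=f(0)$, $\sup_{j\ge1}|g(\sqrt j)|<1$, and $g(x)=O(x^{-2})$ on $\mathbb R$. By the Paley–Wiener theorem and Poisson summation,
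$$\sum_{k\in\mathbb Z}g(x+k\pi\sqrt n)=P(n\sin^2(x/\sqrt n))$$
for a polynomial $P$ of degree at most $(\alpha+\eta)\sqrt n$. The sum equals $g(x)+O(1/n)$ on $[0,\pi\sqrt n/2]$. By the continuity and decay of $g$, we get $P(j)=g(\sqrt j)+o(1)$ uniformly in $0\le j\le n$. After rescaling $P$, this shows that $d\le(\alpha+\eta)\sqrt n$ for large $n$.

**The numerical bounds in (a), and part (c).** Let $T_d$ be the Chebyshev polynomial and put $C(t)=T_d\big(\frac{n+1-2t}{n-1}\big)$. Then $C(0)=\cosh(2d\operatorname{artanh}n^{-1/2})$. On $[1,n]$ we have $C=\cos\phi$, where
$$\phi(t)=2d\arcsin\sqrt{\frac{t-1}{n-1}},\qquad\phi'(t)=\frac d{\sqrt{(t-1)(n-t)}}.$$

We interpolate at nearly quadratically spaced integers, as in Špalek (2008). For $0\le k\le d$, let $x_k=\phi^{-1}(k\pi)$ and let $t_k$ be a nearest integer. Put $\zeta=\max_k|\phi(t_k)-k\pi|$. If $\zeta<\pi/2$, then the $t_k$ increase strictly and $(-1)^kC(t_k)\ge\cos\zeta$. The Lagrange weights for evaluation at $0$ from these nodes have signs $(-1)^k$. Their absolute values therefore sum to at most $C(0)/\cos\zeta$, and
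$$C(0)\le R(d)\le C(0)/\cos\zeta.$$

If $d=o(\sqrt n)$, the interior points $x_k$ are at distance $\Omega(n/d^2)$ from $1$ and $n$. Then $\zeta=O(d^2/n)$, and $R(d)=1+(2+o(1))d^2/n$. This proves (c).

For $\epsilon=1/3$ the required value of $R$ is $5$. So $\alpha(1/3)\le\frac12\operatorname{arcosh}5=\ln(\sqrt2+\sqrt3)$.

Now take $d=\lfloor1.139\sqrt n\rfloor$. For fixed $k$ we have $x_k\to1+(k\pi/2.278)^2$, so eventually $(t_1,t_2,t_3)=(3,9,18)$. The phase errors at $k=1,2$ tend to $k(2.278\sqrt2-\pi)<0.08k$. The errors at $d-1$ and $d-2$ are the same by symmetry. For $3\le k\le d-3$, the error is at most $d/(2\sqrt{17(n-18)})<0.14$. Hence, for large $n$,
$$R(d)\le\frac{\cosh2.278+o(1)}{\cos0.16}<\frac{4.93}{0.9872}<5.$$
This gives $\alpha(1/3)\ge1.139$.

**Part (b).** Let $q_k$ be the orthogonal polynomials for counting measure on $\{0,\dots,n\}$, normalized by $q_k(0)=1$. Their norms are (Koekoek *et al.* 2010, §9.5)
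$$\|q_k\|_2^{-2}=\frac{(2k+1)\,n!^2}{(n+k+1)!\,(n-k)!}=\nu_k-\nu_{k+1},\qquad\nu_k=\prod_{i=1}^k\frac{n-i+1}{n+i}.$$
By telescoping, the squared Euclidean distance from the indicator of $0$ to the polynomials of degree at most $d$ is $\nu_{d+1}\le e^{-d^2/(n+d)}$. This gives the upper bound in
$$2\,\mathbf P\big[\mathrm{Bin}(n,\tfrac12)<\tfrac{n-d}2\big]\le E(\mathrm{OR}_n,d)\le2e^{-d^2/(2(n+d))}.$$
The lower bound is due to Bogdanov *et al.* (2019, Cor. 2.2). When $d/\sqrt n\to\infty$ and $d=o(n)$, Stirling's formula shows that both sides are $\exp\{-(1+o(1))d^2/(2n)\}$. This proves (b). □

## B. The threshold for approximating majority

We prove Lemma 4.6. Index vectors by $j=t-n/2\in\mathbb H$, and extend vectors and matrices by zero to all of $\mathbb H$. Fourier series on $\mathbb H$ are taken after a shift by $\frac12$. Let $p=1$ if $A_n=L$, and $p=2$ if $A_n=-H^2$. Define
$$(Av)(j)=\tfrac14\big(2v(j)-v(j+p)-v(j-p)\big).$$

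We have $b_t=\frac12-2(j-\frac12)^2/(n+1)^2$. So $A_n-A$ has bounded bandwidth, and its entries in row $j$ are $O(j^2/n^2)$. In particular, $A_n\to A$ strongly on $\ell_2(\mathbb H)$. Also, $L\mathbf 1=0$ and $\|H\mathbf 1\|_2=O(n^{-1/2})$, so $\|A_n\mathbf 1\|_2\to0$.

The set $\mathbb H$ splits into $p$ copies of itself: by the identity map if $p=1$, and by the maps $j\mapsto2j\pm\frac12$ if $p=2$. These maps preserve signs. On each copy, $A$ acts as the Fourier multiplier $\sin^2(\xi/2)$.

**The case $\beta>\beta^*$.** Choose $f_0\in\mathcal B_{\omega_0}$ that approximates $\operatorname{sgn}$ on $\mathbb H$ within $\epsilon$, where $\omega_0<2\arcsin\beta$. Choose $\eta>0$ with $\omega:=\omega_0+5\eta<2\arcsin\beta$. We first modify $f_0$ so that its error is strictly less than $\epsilon$ and decays at infinity.

Any real data on a finite subset of $\mathbb H$ can be interpolated by a function in $\mathcal B_\eta$ that tends to zero along $\mathbb R$. Indeed, one can multiply a Lagrange polynomial by a high power of $\sin(\gamma z)/z$, with $\gamma$ small.

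Let $s(z)=\frac2\pi\int_0^{\eta z}\frac{\sin y}y\,dy$. Then $s\in\mathcal B_\eta$ and $s(x)=\operatorname{sgn}x+O(1/|x|)$. Let $Z$ be the finite set of $j\in\mathbb H$ with $|s(j)-\operatorname{sgn}j|>\epsilon/2$. Take an interpolant $w$ as above that equals $1$ on $Z$. Put $q=\lambda(1-w)^2$, with $\lambda>0$ so small that $q\le1$ on $\mathbb R$.

The function $f_1=(1-q)f_0+qs$ has error at most $\epsilon$ on $\mathbb H$, and at most $(1-\lambda/4)\epsilon$ outside a finite set. Add a small positive multiple of an interpolant of $\operatorname{sgn}-f_1$ on that set. The resulting function $f_2$ has uniform error less than $\epsilon$. Now put
$$f=s+(f_2-s)\Big(\frac{\sin\gamma z}{\gamma z}\Big)^2.$$
On $\mathbb R$ this is a convex combination of $s$ and $f_2$, and on $Z$ it tends to $f_2$ as $\gamma\to0$. So for small $\gamma$, the uniform error of $f$ on $\mathbb H$ is less than $\epsilon$. Moreover, $f\in\mathcal B_\omega$ and $f(x)=\operatorname{sgn}x+O(1/|x|)$.

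Let $F$ be the sequence that equals $f|_{\mathbb H}$ on each of the $p$ copies. The second difference of $f$ lies in $\mathcal B_\omega\cap L^2(\mathbb R)$. By the Paley–Wiener theorem,
$$\|A^NF\|_2\le C\sin^{2N}(\omega/2)\qquad(N\ge1),$$
with $C$ independent of $N$.

Let $F_n$ be the restriction of $F$ to $|j|\le n/2$. We claim that $A_nF_n\to AF$ in $\ell_2$. For the part $F-\operatorname{sgn}\in\ell_2$, this is strong convergence. For the part $\operatorname{sgn}$, the entries with $|j|<p$ converge. At the other entries, $A\operatorname{sgn}$ vanishes and $A_n\operatorname{sgn}$ equals $\pm A_n\mathbf 1$. This proves the claim.

It follows that $A_n^NF_n\to A^NF$ for each fixed $N$. The Euclidean distance from $F_n$ to $V_\beta(A_n)$ is at most $\beta^{-2N}\|A_n^NF_n\|_2$. Its upper limit is therefore at most $C(\sin(\omega/2)/\beta)^{2N}$ for every $N$, and so it is zero. Hence $\limsup e_n<\epsilon$.

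**The case $\beta<\beta^*$.** Suppose that, along a subsequence, some $F_n\in V_\beta(A_n)$ has error at most $\epsilon+o(1)$. Passing to a further subsequence, $F_n\to F$ pointwise, where $|F-\operatorname{sgn}|\le\epsilon$ on $\mathbb H$. Fix one of the $p$ copies, and let $F^\circ$ be the restriction of $F$ to it.

Let $\psi$ be a sequence on this copy whose Fourier series is smooth and vanishes in a neighborhood of $\{\xi:\sin^2(\xi/2)\le\beta^2\}$. Choose a smooth, compactly supported real function $\phi$ that vanishes on $[0,\beta^2]$ and satisfies $\phi(A)\psi=\psi$.

Multiplication by $j^2$ corresponds to a second-order differential operator on Fourier series. Hence $\|j^2e^{i\tau A}\psi\|_2=O((1+|\tau|)^2)$ for real $\tau$. By Duhamel's formula,
$$\|e^{i\tau A_n}\psi-e^{i\tau A}\psi\|_2\le|\tau|\max_{|\tau'|\le|\tau|}\|(A_n-A)e^{i\tau'A}\psi\|_2=O\big((1+|\tau|)^3/n^2\big).$$
Integrating against the Fourier transform of $\phi$ gives $\|\phi(A_n)\psi-\psi\|_2=O(n^{-2})$. Now $\phi(A_n)F_n=0$, $\|F_n\|_2=O(\sqrt n)$, and $\psi\in\ell_1$. Therefore
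$$\langle F^\circ,\psi\rangle=\lim\langle F_n,\psi\rangle=0.\tag{14}$$

Choose $\omega$ with $2\arcsin\beta<\omega<\omega(\epsilon)$. Let $k$ be a real even function whose Fourier transform is smooth, is supported in $(-\omega,\omega)$, and equals $1$ near $[-2\arcsin\beta,2\arcsin\beta]$. Then
$$f(z)=\sum_{j\in\mathbb H}F^\circ(j)\,k(z-j)$$
lies in $\mathcal B_\omega$. For each $j_0\in\mathbb H$, (14) applies to $\psi(j)=k(j_0-j)-\mathbf 1[j=j_0]$ and gives $f(j_0)=F^\circ(j_0)$. So $f$ approximates $\operatorname{sgn}$ on $\mathbb H$ within $\epsilon$. This contradicts $\omega<\omega(\epsilon)$. □
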